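# Proportional Response Converges at Rate log t / t in Linear Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate at which the Proportional Response dynamics approaches equilibrium prices in a linear Fisher market with $n$ buyers and $m$ goods.

- *After $\tilde O(\min(m,n)/\epsilon)$ rounds, every price is within a factor $1\pm\epsilon$ of its equilibrium value and every buyer holds a $(1-\epsilon)$-optimal bundle. Budgets and utilities enter only through logarithms. The bound of Birnbaum, Devanur and Xiao grows as $1/\epsilon^2$ and is polynomial in the inverse of the smallest price. They asked whether a faster rate is possible.*
- *Uniformly over markets of a given size and range of data, the error in round $t$ is $O(\log t/t)$.*
- *The logarithm and the linear dependence on the size are both necessary. On a natural class of $n\times n$ markets the worst-case error is $\Theta(n\log t/t)$ for all large $t$.*

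## 1 Introduction

Proportional Response (PR) [WZ07, Zha11] is a bidding rule with no parameters, no memory and no global communication. Birnbaum, Devanur and Xiao [BDX11] identified it with mirror descent on a convex program and proved that the objective gap is $O(1/t)$. The gap controls the *square* of the price error, so their guarantee for prices and for buyer optimality is of order $1/\sqrt t$. One of their open questions is whether these measures converge faster. We show that they do, for the unmodified dynamics and its last iterate, and we find the exact order in $t$.

### 1.1 Fisher Markets with Linear Utilities

Buyer $i\in[n]$ has a budget $B_i>0$ and values a bundle $x_i$ at $\sum_j u_{ij}x_{ij}$. One divisible unit of each good $j\in[m]$ is for sale. At an *equilibrium*, all goods are sold and each buyer spends her whole budget on goods that maximize $u_{ij}/p_j$. The equilibrium price vector $p^\star$ exists and is unique [EG59].

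We scale so that $\sum_iB_i=1$ and $\sum_ju_{ij}=1$. Write $B_{\min}$, $u_{\min}$ and $p^\star_{\min}$ for the least budget, nonzero utility and equilibrium price. The *market graph* joins $i$ to $j$ when $u_{ij}>0$. We assume it has no isolated vertex, and sums over pairs $i,j$ run over its edges. Let $k$ be the number of edges in its longest simple path, so that
$$k\le 2\min(m,n).$$
Throughout, $\|\cdot\|$ is the maximum norm, scalar functions act on vectors coordinatewise, and $O(\cdot)$ hides only absolute constants.

### 1.2 Proportional Response Dynamics

Bids $b_{ij}(t)$ with $\sum_jb_{ij}(t)=B_i$ determine prices $p_j(t)=\sum_ib_{ij}(t)$, allocations $x_{ij}(t)=b_{ij}(t)/p_j(t)$ and utilities $U_i(t)=\sum_ju_{ij}x_{ij}(t)$. The next bids are
$$b_{ij}(t+1)=B_i\,\frac{u_{ij}x_{ij}(t)}{U_i(t)}.\tag{1}$$
We allow any initial bids that are positive exactly on the edges. Let $L\ge1$ be an integer such that $e^{-L}\le B_{\min}u_{\min}$ and $e^{-L}\le b_{ij}(0)$ on every edge.

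The *standard start* is $b_{ij}(0)=B_iu_{ij}$. It is the state reached one round after the equal split $B_i/m$ used in [BDX11]. For this start we can take $L=O(\log(2/(B_{\min}u_{\min})))$.

Let $\varphi(b)=\sum_{i,j}b_{ij}\log(p_j/u_{ij})$, and let $D$ be the KL-divergence. For the equal split, [BDX11] proves
$$D(p(t)\,\|\,p^\star)\le\varphi(b(t))-\min\varphi\le\frac{\log(mn)}{t}.\tag{2}$$

### 1.3 New Convergence Bounds

Let $\tilde U_i(t)=B_i\max_ju_{ij}/p_j(t)$ be the best utility that buyer $i$ can afford in round $t$. We measure the error of the worst good and the worst buyer together:
$$\operatorname{err}(t)=\|\log p(t)-\log p^\star\|+\max_i\log\frac{\tilde U_i(t)}{U_i(t)}.$$

**Theorem 1.** *In every linear Fisher market, for all $t\ge1$,*
$$\operatorname{err}(t)=O\!\left(\frac{kL^5\log^2(2t)}{t}\right).$$

One factor $\log t$ can be removed if $k$ is replaced by $1/p^\star_{\min}$ in the leading term.

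**Theorem 2.** *In every linear Fisher market, for all $t\ge1$,*
$$\operatorname{err}(t)=O\!\left(\frac{\log(2t)}{p^\star_{\min}\,t}+\frac{kL^7}{t}\right).$$

**Theorem 3.** *Let $n\ge4$ and $t$ be integers with $n\log(t/n^2)\ge216$. There is a market with $n$ buyers, $n$ goods, $B_{\min}u_{\min}\ge1/(4n^2)$ and $p^\star_{\min}\ge1/(4n)$ in which, from the standard start,*
$$\max_{t\le s\le2t}\|p(s)-p^\star\|_1\ge\frac{n\log(t/n^2)}{144\,t}.$$

Since $\|p(s)-p^\star\|_1\le\operatorname{err}(s)$, the last two theorems match.

**Corollary 4.** *Fix $n\ge4$. Consider all $n\times n$ markets with $B_{\min}u_{\min}\ge1/(4n^2)$ and $p^\star_{\min}\ge1/(4n)$, run from the standard start. For all sufficiently large $t$, the worst-case value of $\sup_{s\ge t}\operatorname{err}(s)$ is $\Theta(n\log t/t)$, with absolute constants.*

### 1.4 Average and Current Prices

For $t\ge1$ define
$$y(t)=\frac1t\sum_{s=0}^{t-1}\log p(s),\qquad V(t)=\log p(t)-y(t).$$
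Theorem 1 rests on two lemmas. The first says that the average converges quickly. The second, which is harder, says that the current prices stay close to the average in every round.

**Lemma 5.** $\|y(t)-\log p^\star\|=O(kL\log^2(2t)/t)$.

**Lemma 6.** $\|V(t)\|=O(kL^5\log^2(2t)/t)$.

We view $y(t)$ as a tâtonnement process in a smoothed market whose elasticity grows by one each round. Then $V(t)$ is the logarithm of the demand in that market. We accompany $y(t)$ by a second trajectory, which nearly clears the market by construction, and halve the distance between the two $O(\log t)$ times.

### 1.5 Related Work and Motivation

The closest work is [BDX11], which builds on Zhang [Zha11]. Its convex program for linear utilities also appears in Shmyrev [Shm09]. Gao and Kroer [GK20] replace $\log(mn)$ by $\log m$ in (2), and Nan, Gao and Kroer [NGK23] add line search with the same order of convergence. Cheung, Cole and Tao treat CES utilities [CCT18] and gross substitutes utilities [CCT25]. The geometric rates for CES utilities degenerate in the linear limit. The $O(1/t)$ rates for PR in these papers concern an objective, a divergence or a squared distance, so they give order $1/\sqrt t$ for the distance itself.

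Other processes were known to be faster. Projected gradient descent converges geometrically, at a rate set by an instance-dependent error bound [GK20]. The momentum method of Chen, Jiang and So [CJS25] reaches dual gap $\epsilon$ in $\tilde O(1/\sqrt\epsilon)$ iterations, which means order $1/\epsilon$ for price accuracy $\epsilon$. It is tuned with the target accuracy and a lower bound on the prices, and its iteration bound is polynomial in the inverse of that lower bound. Theorem 1 shows that plain PR already has this dependence on $\epsilon$. Our smoothed market is a weighted form of the entropic smoothing used in [CJS25].

PR is also a Sinkhorn iteration whose inverse temperature grows linearly. Chizat [Chi24] identified the limit of such iterations and studied them through a regularization path. For Sinkhorn with a *fixed* matrix, Wang [Wan26a] proved an $O(\log t/t)$ marginal error, extending [DGK18], and then removed the logarithm [Wan26b]. The paper [Wan26a] also compares two trajectories by nonexpansiveness and has a longest-path parameter. Its constants grow with the inverse temperature, so the bound does not apply when that quantity is $t$. In our setting the logarithm cannot be removed.

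We borrow several other ideas. Bounding potentials by finding a gap between their levels, as in Lemma 9, is familiar from matrix scaling [KLRS08]. Lemma 11 is modeled on the smoothing effect of gradient flows in Hilbert space [Bre73]. The energy inequality inside Lemma 13 comes from the theory of completely accretive operators and nonlinear Dirichlet forms [BC91, CG03]. We prove the forms that we need.

**Organization:** Section 2 introduces the smoothed markets and proves Lemma 5. Section 3 proves Lemma 6. Section 4 proves the three theorems and compares them with [BDX11]. Section 5 lists open problems. Two auxiliary estimates are proved in Appendix A.

## 2 PR as Tâtonnement

All prices lie in $[e^{-L},1]$. Indeed $U_i(t)\le1$, so (1) gives $p_j(t+1)\ge B_{\min}u_{\min}$. Similarly, $B_iu_{ij}/p_j^\star$ is at most the equilibrium utility of buyer $i$, which is at most 1. In particular $\|V(t)\|\le L$.

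For real $\tau\ge1$ and $y\in\mathbb R^m$ define
$$\beta_{ij}(\tau,y)=B_i\frac{b_{ij}(0)(u_{ij}e^{-y_j})^\tau}{\sum_lb_{il}(0)(u_{il}e^{-y_l})^\tau},\qquad P_\tau(y)_j=\sum_i\beta_{ij}(\tau,y),$$
$$G_\tau(y)=\log P_\tau(y)-y,\qquad S_\tau(y)=y+\frac{G_\tau(y)}{\tau+1}.$$
Here $\beta$ is the spending of CES buyers at prices $e^y$, and $S_\tau$ is a tâtonnement step. Unrolling (1) gives
$$b(t)=\beta(t,y(t)),\qquad V(t)=G_t(y(t)),\qquad y(t+1)=S_t(y(t)).\tag{3}$$

The *logarithmic mean* of $a,b>0$ is $\operatorname{lm}(a,b)=\int_0^1a^\theta b^{1-\theta}d\theta$. It lies between $a$ and $b$, is at most $(a+b)/2$, and satisfies $a-b=\operatorname{lm}(a,b)\log(a/b)$.

**Lemma 7.** *Let $y,v\in\mathbb R^m$, $d=\tau(y-v)$ and $w_j=\operatorname{lm}(P_\tau(y)_j,P_\tau(v)_j)$. There are numbers $\ell_{ij}>0$ and $g_i$ such that*
$$P_\tau(v)_j-P_\tau(y)_j=\sum_i\ell_{ij}(d_j-g_i),\qquad\sum_j\ell_{ij}(d_j-g_i)=0,\qquad\sum_i\ell_{ij}\le w_j.\tag{4}$$
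*Moreover, $d^+=(\tau+1)(S_\tau(y)-S_\tau(v))$ satisfies*
$$d_j^+=d_j+\log\frac{P_\tau(y)_j}{P_\tau(v)_j}=d_j+\sum_i\frac{\ell_{ij}}{w_j}(g_i-d_j).\tag{5}$$

*Proof.* We have $\log(\beta_{ij}(\tau,v)/\beta_{ij}(\tau,y))=d_j-g_i$ for some $g_i$. Let $\ell_{ij}$ be the logarithmic mean of these two bids. Summing over $i$, and over $j$, gives the two identities in (4). The inequality is Hölder's inequality under the integral defining $\operatorname{lm}$. Dividing the first identity by $w_j$ gives (5). □

Call $f$ and $d$ *comonotone* if $(f_j-f_l)(d_j-d_l)\ge0$ for all $j,l$.

**Corollary 8.** *For all $y,v\in\mathbb R^m$:*

(a) $\|S_\tau(y)-S_\tau(v)\|\le\frac\tau{\tau+1}\|y-v\|$, *and* $\|G_\tau(S_\tau(v))\|\le\|G_\tau(v)\|$.

(b) *$G_\tau$ is a bijection of $\mathbb R^m$, and* $\|y-v\|\le\|G_\tau(y)-G_\tau(v)\|\le(2\tau+1)\|y-v\|$.

(c) *If $f$ is comonotone with $y-v$, then* $\langle P_\tau(v)-P_\tau(y),f\rangle\ge0$.

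*Proof.* By (4) and (5), each $g_i$ and each $d_j^+$ is a convex combination of entries of $d$. This gives the first inequality. The rest of (a) and (b) follow from $G_\tau=(\tau+1)(S_\tau-\mathrm{id})$. In particular, $G_\tau(y)=c$ is the fixed point equation of the contraction $S_\tau-c/(\tau+1)$. By (4), the inner product in (c) equals
$$\sum_i\frac{\sum_{j,l}\ell_{ij}\ell_{il}(d_j-d_l)(f_j-f_l)}{2\sum_j\ell_{ij}}\ge0.\qquad□$$

The prices that produce a given demand move slowly with $\tau$. This is where $k$ enters.

**Lemma 9.** *Let $\|c\|\le1$ and $y_\tau=G_\tau^{-1}(c)$. Then $\|dy_\tau/d\tau\|\le5k(L+\log\tau)/\tau^2$.*

*Proof.* By Corollary 8(b) the Jacobian of $G_\tau$ is invertible, so $y_\tau$ is smooth in $\tau$. Write $y=y_\tau$, $b=\beta(\tau,y)$ and $P=P_\tau(y)$.

We first bound $P$ from below. If $i$ buys $j$ at equilibrium, then $\beta_{ij}(\tau,\log p^\star)\ge b_{ij}(0)\ge e^{-L}$. Hence $\|G_\tau(\log p^\star)\|\le L$, and so $\|y-\log p^\star\|\le L+1$. It follows that $P_j=e^{y_j+c_j}\ge e^{-4L}$.

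Write $\Lambda_{ij}=\log(b_{ij}/b_{ij}(0))=\tau(\log u_{ij}-y_j)+\nu_i$. Give good $j$ the *height* $H_j=\tau^2\dot y_j$, and buyer $i$ the height $H_i=\tau\dot\nu_i-\nu_i$. Differentiation yields
$$f_{ij}:=\tau\dot b_{ij}=b_{ij}(\Lambda_{ij}+H_i-H_j),\qquad\sum_jf_{ij}=0,\qquad\sum_if_{ij}=\frac{P_jH_j}\tau.$$
In particular $\sum_jP_jH_j=0$.

Let $\gamma=4L+\log\tau$. If $H_j-H_i\ge\gamma$, then $f_{ij}\le0$, because $\Lambda_{ij}\le L$. If $H_i-H_j\ge\gamma$, then
$$-f_{ij}\le b_{ij}\log\frac{b_{ij}(0)e^{-\gamma}}{b_{ij}}\le b_{ij}(0)e^{-\gamma}.$$
Call a vertex set $X$ *separated* if the height drops by at least $\gamma$ along every edge leaving $X$. For such a set,
$$\sum_{\text{goods }j\in X}P_jH_j=\tau\Big(\sum_{j\in X,\,i\notin X}f_{ij}-\sum_{i\in X,\,j\notin X}f_{ij}\Big)\le\tau e^{-\gamma}=e^{-4L}.\tag{6}$$

Suppose a good $j$ has $H_j>k\gamma+1$. Let $X$ consist of the vertices reachable from $j$ by steps that each lower the height by less than $\gamma$ (upward steps included). Then $X$ is separated. Each of its vertices is reached by a simple path, so has height above 1. The left side of (6) therefore exceeds $P_j\ge e^{-4L}$, a contradiction.

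Suppose instead that $H_j<-k\gamma-1$. Take the vertices reachable by steps that each raise the height by less than $\gamma$. They all have height below $-1$, and their complement is separated. Since $\sum_jP_jH_j=0$, this again contradicts (6). Thus $|H_j|\le k\gamma+1\le5k(L+\log\tau)$. □

*Proof of Lemma 5.* Let $\hat y_\tau=G_\tau^{-1}(0)$. By Lemma 9 it has a limit $\hat y_\infty$, and $\|\hat y_t-\hat y_\infty\|\le10k(L+\log t)/t$. Any limit point of $\beta(\tau,\hat y_\tau)$ exhausts the budgets and has column sums $e^{\hat y_\infty}$. It also vanishes on goods that are not optimal for the buyer at those prices. So $\hat y_\infty=\log p^\star$.

Put $\Delta_t=t\|y(t)-\hat y_t\|$. Then $\Delta_1\le\|V(1)\|\le L$. Since $S_t$ fixes $\hat y_t$, Corollary 8(a) and Lemma 9 give
$$\Delta_{t+1}\le\Delta_t+(t+1)\|\hat y_{t+1}-\hat y_t\|\le\Delta_t+\frac{5k(L+\log(t+1))}t.$$
Summing, we obtain
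$$t\|y(t)-\hat y_t\|\le6k(L+\log t)(1+\log t),\tag{7}$$
and the lemma follows. □

## 3 The Last Iterate

We now prove Lemma 6. To control second-order terms we need a preliminary estimate, which is proved in Appendix A.

**Lemma 10.** *For all $t\ge1$, $\|V(t)\|^2\le100L^3/t$.*

Fix a round $T$ and put
$$\rho=\frac{10k(L+\log T)+200L^3}{T}.$$
Then $\|V(t)\|\le\sqrt\rho$ for $T/2\le t\le T$. A *shadow* at such a time $t$ is a vector $v$ whose *residual* $\|G_t(v)\|$ is at most $\sqrt\rho$. Its *offset* is $d=t(y(t)-v)$. The next lemma halves the offset at a small cost in the residual.

**Lemma 11.** *Assume $\rho\le10^{-4}$. Let $t_1\ge T/2$ and $h\ge L$ be integers with $t_1+h\le T$, and let $r\ge512h\rho$. Suppose a shadow at time $t_1$ has offset of norm at most $r$ and residual at most $s$, where*
$$s':=s+10^7L^2r/h\le\sqrt\rho.$$
*Then some shadow at time $t_1+h$ has offset of norm at most $r/2$ and residual at most $s'$.*

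We first deduce Lemma 6.

*Proof of Lemma 6.* Define
$$r_i=2^{-i}\rho T(1+\log T),\qquad a_i=\min\Big\{\frac{r_i}{512\rho},\ \frac T8\Big(\frac34\Big)^i\Big\},\qquad h_i=\lfloor a_i\rfloor.$$
Let $I\ge0$ be the first index with $a_I<L$. Then $I=O(\log 2T)$ and $\sum_ih_i\le T/2$. For $i<I$ we have $h_i\ge\max(L,a_i/2)$. Also
$$r_i/a_i=\max\{512\rho,\ 8\rho(1+\log T)(2/3)^i\}.$$
Hence $r_I=O(L\rho\log 2T)$. For a suitable absolute constant $C_1\ge 200$, we also have
$$10^7L^2\sum_{i<I}r_i/h_i\le s^\star:=C_1L^2\rho\log(2T).$$

If $s^\star>\sqrt\rho$, then $\|V(T)\|\le\sqrt\rho<s^\star$. Otherwise $\rho\le10^{-4}$. In that case start at time $t=T-\sum_{i<I}h_i$ with the shadow $\hat y_t$. Its residual is 0, and by (7) its offset has norm at most $r_0$. Apply Lemma 11 with $(r_i,h_i)$ for $i=0,\dots,I-1$. We obtain a shadow at time $T$ with residual at most $s^\star$ and offset of norm at most $r_I$. Corollary 8(b) gives $\|V(T)\|\le s^\star+3r_I$.

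In both cases $\|V(T)\|=O(L^2\rho\log2T)=O(kL^5\log^2(2T)/T)$. □

### 3.1 Advancing and Repairing a Shadow

Assume $\rho\le10^{-4}$ for the rest of Section 3, and let $q=p(T)$. For $T/2\le t\le T$, (3) gives $\|y(t)-y(T)\|\le\sqrt\rho$, so $\|\log p(t)-\log q\|\le3\sqrt\rho$. By Corollary 8(b), a shadow $v$ at time $t$ has $\|v-y(t)\|\le2\sqrt\rho$. Therefore
$$\|\log P_t(v)-\log p(t)\|\le4\sqrt\rho,\qquad\|\log P_t(v)-\log q\|\le7\sqrt\rho.\tag{8}$$

For a scale $\sigma>0$ we use the following smooth version of the norm:
$$\Psi(d)=\sum_jq_j\cosh(d_j/\sigma),\qquad N(d)=\sigma\log\Psi(d).$$
The function $N$ is convex and 1-Lipschitz, and $N(0)=0$. Since $q_j\ge e^{-L}$,
$$\|d\|-2L\sigma\le N(d)\le\|d\|.\tag{9}$$
The *dissipation* of a shadow $v$ with offset $d$ is
$$\delta=\frac{\langle P_t(v)-p(t),\ \sinh(d/\sigma)\rangle}{\Psi(d)}.$$
It is nonnegative by Corollary 8(c). When it is large, the dynamics itself shrinks the offset.

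**Lemma 12 (Advance).** *Let $v$ be a shadow at time $t<T$. Then $v'=G_{t+1}^{-1}(G_t(S_t(v)))$ is a shadow at time $t+1$ with no larger residual. Its offset satisfies $\|d'\|\le\|d\|+\rho$. If $\sigma\ge32\rho$ and $\|d\|\le18L\sigma$, then also*
$$N(d')\le N(d)+49\rho-\frac\delta{38L}.$$

*Proof.* The claim about the residual is Corollary 8(a). Apply Lemma 7 with $\tau=t$ and $y=y(t)$. By Lemma 9,
$$\|d'-d^+\|=(t+1)\|v'-S_t(v)\|\le5k(L+\log T)/t\le\rho.$$
Since $\|d^+\|\le\|d\|$, it remains to show that $N(d^+)\le N(d)+48\rho-\delta/(38L)$.

We use the scalar inequality
$$(a-a')(\sinh a-\sinh a')\le(2+|a-a'|)\big(\cosh a-\cosh a'-(a-a')\sinh a'\big).\tag{10}$$
To check it, assume by symmetry that $H=a-a'>0$. The inequality says that the density proportional to $\cosh(a-x)$ on $[0,H]$ has mean at least $H/(2+H)$. As $e^x\cosh(a-x)$ increases in $x$, that mean is at least the mean of the density proportional to $e^{-x}$. The latter is $1-H/(e^H-1)\ge H/(2+H)$.

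Let $R=\sum_{i,j}\ell_{ij}(\cosh(d_j/\sigma)-\cosh(g_i/\sigma))$. Apply (10) with $a=d_j/\sigma$ and $a'=g_i/\sigma$, where $|a-a'|\le36L$. Multiply by $\ell_{ij}$ and sum. By (4) the terms containing $\sinh a'$ vanish, leaving
$$\delta\,\Psi(d)\le38L\sigma R.$$

By (5) and Jensen's inequality,
$$\sum_jw_j\big(\cosh(d_j^+/\sigma)-\cosh(d_j/\sigma)\big)\le-R.$$
We replace $w$ by $q$. From (8) and the bound on $\log p(t)-\log q$, we have $|w_j-q_j|\le8\sqrt\rho\,q_j$ and $|d_j^+-d_j|\le4\sqrt\rho$. Also $|\cosh a-\cosh a'|\le\frac12|a-a'|(\cosh a+\cosh a')$. With $x=16\rho/\sigma\le1/2$, these bounds give
$$\Psi(d^+)-\Psi(d)\le-R+x\big(\Psi(d^+)+\Psi(d)\big).$$
Hence
$$\log\frac{\Psi(d^+)}{\Psi(d)}\le\log\frac{1+x-R/\Psi(d)}{1-x}\le3x-\frac R{\Psi(d)}.$$
Multiplying by $\sigma$ completes the proof. □

When the dissipation is small, we can move the shadow toward $y(t)$ while hardly changing its residual.

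**Lemma 13 (Repair).** *Let $v$ be a shadow at time $t$ with $N(d)\ge4L\sigma$ and $\|d\|\le18L\sigma$. Suppose $\max(\delta,\sigma/t)\le\delta_0\le10^{-4}$. Then there is a vector $\hat v$ such that $\hat d=t(y(t)-\hat v)$ satisfies*
$$N(\hat d)\le N(d)-\sigma/12,\qquad\|G_t(\hat v)-G_t(v)\|\le1100\,\delta_0.$$

*Proof.* Let $A(z)=P_t(v)-P_t(v+z/t)$. This is the gradient of the convex function
$$E(z)=\langle P_t(v),z\rangle+\sum_iB_i\log\sum_j\frac{\beta_{ij}(t,v)}{B_i}e^{-z_j}.$$
Since $E(0)=0$ and $A(0)=0$, we have $E\ge0$. The entries of $A(z)$ sum to zero. By Corollary 8(c),
$$\langle A(z)-A(z'),f\rangle\ge0\quad\text{whenever $f$ is comonotone with $z-z'$}.\tag{11}$$

Put $\alpha=1/(18L)$ and $\kappa=240\delta_0/\sigma$. Let $z$ minimize $E(z)+\frac\kappa2\sum_jq_j(z_j-\alpha d_j)^2$, so that
$$A(z)_j=\kappa q_j(\alpha d_j-z_j).\tag{12}$$
Take $\hat v=v+z/t$. Then $\hat d=d-z$.

*The residual.* If $z_j$ is a largest entry of $z$, the indicator of $j$ is comonotone with $z$. So $A(z)_j\ge0$, and $z_j\le\alpha d_j\le\sigma$. A smallest entry is treated symmetrically, which gives $\|z\|\le\sigma$. By (12) and (8),
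$$|A(z)_j|\le480\delta_0q_j\le520\delta_0P_t(v)_j.$$
Thus $\|\log P_t(\hat v)-\log P_t(v)\|\le1040\delta_0$. Together with $\|\hat v-v\|\le\sigma/t\le\delta_0$, this proves the second claim.

*An energy inequality.* We show that
$$\langle A(z),\sinh(\hat d/\sigma)\rangle\le7\,\langle A(d),\sinh(d/\sigma)\rangle.\tag{13}$$
For $a\in\mathbb R$ and $c\in\{1,2\}$, let $\chi_{a,c}(x)$ be the point of $[a-c\sigma,a+c\sigma]$ nearest to $x$. Fix $a$, and put $\tilde d=\chi_{a,2}(d)$ and $f=\frac12\chi_{a,1}(\hat d)$. Since $\|z\|\le\sigma$, we also have $f=\frac12\chi_{a,1}(\tilde d-z)$.

For $0\le\theta\le1$, both $f$ and $\tilde d-z-2\theta f$ arise by applying nondecreasing functions to $\tilde d-z$. So (11) gives $\langle A(\tilde d-\theta f)-A(z+\theta f),f\rangle\ge0$. Integrating over $\theta$ gives the second inequality in the chain
$$\langle A(z),f\rangle\le E(z+f)-E(z)\le E(\tilde d)-E(\tilde d-f)\le E(\tilde d)\le\langle A(\tilde d),\tilde d\rangle\le\langle A(d),\tilde d\rangle.$$
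The first and fourth inequalities are convexity, and the third uses $E\ge0$. The last is (11), because $\tilde d$ and $d-\tilde d$ are comonotone. Therefore
$$\langle A(z),\chi_{a,1}(\hat d)\rangle\le2\langle A(d),\chi_{a,2}(d)\rangle.$$
Subtracting the constants $\chi_{a,c}(0)$ changes neither side. Integrate against $\cosh(a/\sigma)\,da$, using
$$\int_{\mathbb R}\cosh(a/\sigma)\big(\chi_{a,c}(x)-\chi_{a,c}(0)\big)\,da=2\sigma^2\sinh(c)\sinh(x/\sigma),$$
which is verified by differentiating in $x$. Since $2\sinh2/\sinh1<7$, we obtain (13).

*The offset.* Equation (12) can be written as $(1-\alpha)z_j=\alpha\hat d_j-A(z)_j/(\kappa q_j)$. We have $\nabla N(\hat d)_j=q_j\sinh(\hat d_j/\sigma)/\Psi(\hat d)$ and $\Psi(d)\le e\Psi(\hat d)$. By convexity,
$$\langle\nabla N(\hat d),\hat d\rangle\ge N(\hat d)\ge N(d)-\sigma\ge3L\sigma.$$
Combining these facts with (13),
$$(1-\alpha)\langle\nabla N(\hat d),z\rangle\ge3\alpha L\sigma-\frac{7e\delta}\kappa\ge\frac\sigma6-\frac\sigma{12}.$$
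Finally, $N(d)-N(\hat d)\ge\langle\nabla N(\hat d),z\rangle\ge\sigma/12$. □

*Proof of Lemma 11.* Take $\sigma=r/(16L)$ and $\delta_0=38Lr/h$. The hypotheses give $\sigma\ge32\rho$ and $\delta_0\le10^{-4}$. They also give $\sigma/t\le\delta_0$, because $t\ge T/2\ge h$.

Initially $N(d)\le r$. While $N(d)>r/4$, advance if $\delta>\delta_0$ and repair otherwise. An advance uses one round and lowers $N$ by at least $r/h-49\rho\ge0.9r/h$. A repair uses no round and lowers $N$ by at least $\sigma/12$.

We check inductively that the two lemmas remain applicable. Since $N$ never increases, (9) gives $\|d\|\le r+2L\sigma=18L\sigma$. There are at most $1+(3r/4)/(\sigma/12)\le145L$ repairs. So the residual never exceeds $s+145L\cdot1100\delta_0\le s'\le\sqrt\rho$.

After at most $h$ advances we have $N(d)\le r/4$, and hence $\|d\|\le3r/8$. Now advance until time $t_1+h$. This adds at most $h\rho\le r/8$ to $\|d\|$ and does not increase the residual. □

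## 4 Convergence Properties

*Proof of Theorem 1.* Fix a buyer $i$. Put $\pi_j=b_{ij}(t)/B_i$, $\pi_j^0=b_{ij}(0)/B_i$ and $a_j=\log u_{ij}-y_j(t)$. By (3), $\pi_j\propto\pi_j^0e^{ta_j}$, so
$$t\sum_j\pi_ja_j=D(\pi\|\pi^0)+\log\sum_j\pi_j^0e^{ta_j}\ge t\max_ja_j-L.$$
Now $U_i(t)/B_i=\sum_j\pi_je^{a_j-V_j(t)}$ and $\tilde U_i(t)/B_i=\max_je^{a_j-V_j(t)}$. Jensen's inequality gives $\log(\tilde U_i(t)/U_i(t))\le L/t+2\|V(t)\|$. Therefore
$$\operatorname{err}(t)\le\|y(t)-\log p^\star\|+3\|V(t)\|+L/t.\tag{14}$$
Apply Lemmas 5 and 6. □

### 4.1 Measures of Approximation

The following measures from [BDX11] are all controlled by $\operatorname{err}(t)$.

- The relative price error $\eta=\max_j|p_j(t)/p_j^\star-1|$ is at most $e^{\operatorname{err}(t)}-1$.
- The worst suboptimality $\zeta=\max_i(1-U_i(t)/\tilde U_i(t))$ is at most $\operatorname{err}(t)$. So is the average suboptimality $\xi=\sum_iB_i(1-U_i(t)/\tilde U_i(t))$.
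- The divergence $D(p(t)\|p^\star)$ is at most $\operatorname{err}(t)^2/2$. This is Hoeffding's lemma for $\log(p_j^\star/p_j(t))$, with $j$ drawn from $p(t)$.

### 4.2 Comparison with the Results of Birnbaum, Devanur and Xiao

The table gives the number of rounds after which each measure stays below $\epsilon$. The notation $\tilde O$ hides powers of $L$ and $\log(1/\epsilon)$.

| Measure | [BDX11] | Theorem 1 |
|---|---|---|
| $\eta$ and $\xi$ | $O\big(\log(mn)/(p^\star_{\min}\epsilon^2)\big)$ | $\tilde O(k/\epsilon)$ |
| $\zeta$ | $O\big(\log(mn)/(p^\star_{\min}B_{\min}^2\epsilon^2)\big)$ | $\tilde O(k/\epsilon)$ |
| KL-divergence of prices | $O(\log(mn)/\epsilon)$ | $\tilde O(k/\sqrt\epsilon)$ |

Since $k\le2m\le2/p^\star_{\min}$, the first two rows improve by a factor of at least $1/\epsilon$, up to logarithms. The last row improves once $t$ exceeds $k^2$, again up to logarithms. That restriction is unavoidable: Theorem 3 with $t=3n^2$ and Pinsker's inequality give divergence $\Omega(1/t)$.

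These results cannot come from a faster rate for $\varphi$, because none holds. Take two buyers with equal budgets and $u_{11}=u_{22}=e^cu_{12}=e^cu_{21}$. From the standard start both prices remain $1/2$, and the objective gap is $c/(1+e^{c(t+1)})$. For $c=1/(t+1)$ this is $\Omega(1/t)$.

### 4.3 The Sharp Dependence on $t$

In this subsection $O^*(x)$ denotes a quantity bounded in absolute value by $e^{cL}\log^c(2t)\,x$, for an absolute constant $c$. The number of edges is at most $e^L$, so $m$, $n$, $k$, inverse prices and inverse budgets are all $O^*(1)$. Let $t_0=\lceil e^{C_2L}\rceil$ for a sufficiently large absolute constant $C_2$. Define
$$W(t)=tV(t),\qquad\Lambda_{ij}(t)=\log\frac{b_{ij}(t)}{b_{ij}(0)}.$$
Lemma 6 says that $W(t)=O^*(1)$. For a set $J$ of goods, a subscript $J$ denotes a sum over $J$.

We need two facts: $W$ changes slowly, and almost no money moves upward across a large gap in $W$. The first is proved in Appendix A.

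**Lemma 14.** *For $t\ge t_0$, $\|W(t+1)-W(t)\|=O^*(t^{-1/5})$.*

**Lemma 15.** *If $W_j(t)-W_l(t)\ge\gamma$ for all $j\in J$ and $l\notin J$, then $p_J(t+1)-p_J(t)\le e^{L-\gamma}$.*

*Proof.* The change in buyer $i$'s spending on $J$ is
$$\frac1{B_i}\sum_{j\in J,\,l\notin J}\big(b_{ij}(t+1)b_{il}(t)-b_{ij}(t)b_{il}(t+1)\big).$$
A term is positive only if $u_{ij}/p_j(t)>u_{il}/p_l(t)$. By (3), this means $\Lambda_{ij}(t)-W_j(t)>\Lambda_{il}(t)-W_l(t)$, which forces $b_{il}(t)\le b_{il}(0)e^{L-\gamma}$. So the change is at most $B_ie^{L-\gamma}$. Sum over $i$. □

*Proof of Theorem 2.* It suffices to prove that, for all $T\ge1$,
$$\|W(T)\|=O\big(\log(2T)/p^\star_{\min}+kL^7\big).\tag{15}$$
Indeed, (3) and Lemma 5 give $\log p^\star-y(t)=\sum_{s\ge t}W(s)/(s(s+1))$, and the theorem then follows from (14).

For $T\le t_0$, (15) follows from Lemma 6. Let $T>t_0$, and define $X(t)=t(p(t)-e^{y(t)})$. By Lemmas 5 and 6, for $t\ge t_0$,
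$$X_j(t)/p_j^\star=W_j(t)+O^*(1/t).\tag{16}$$
By (3),
$$X(t+1)-X(t)=(t+1)\big(p(t+1)-p(t)\big)+e^{y(t)}\big(e^{V(t)}-(t+1)e^{V(t)/(t+1)}+t\big).\tag{17}$$
The last term is $O(\|V(t)\|^2)=O^*(t^{-2})$ in each coordinate. Let $\varepsilon_t$ be its $\ell_1$ norm. By the choice of $t_0$, we have $\sum_{t\ge t_0}\varepsilon_t\le e^{-L}$.

Let $K=\max_j|X_j(t_0)|/p_j^\star$, which is $O(kL^7)$. Center $X$ by setting $\bar X(t)=X(t)-p^\star\sum_jX_j(t_0)$. Define
$$\gamma=2L+2\log T,\qquad\Gamma=4K+\frac{\gamma+2}{2p^\star_{\min}},\qquad F(t)=\max_{J\subseteq[m]}\big\{\bar X_J(t)-\Gamma p_J^\star(1-p_J^\star)\big\}.$$
The entries of $\bar X(t_0)$ sum to zero and satisfy $|\bar X_j(t_0)|\le2Kp_j^\star$. Hence $\bar X_J(t_0)\le2K\min(p_J^\star,1-p_J^\star)$, and $F(t_0)=0$.

Let $t_0\le t<T$, and let $J$ attain $F(t+1)$. For $j\in J$ and $l\notin J$, comparison with $J\setminus\{j\}$ and $J\cup\{l\}$ gives
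$$\frac{\bar X_j(t+1)}{p_j^\star}\ge\Gamma(1-2p_J^\star+p_j^\star),\qquad\frac{\bar X_l(t+1)}{p_l^\star}\le\Gamma(1-2p_J^\star-p_l^\star).$$
The two left sides therefore differ by at least $2\Gamma p^\star_{\min}\ge\gamma+2$, and the centering cancels in their difference. By (16) and Lemma 14, $|X_j(t+1)/p_j^\star-W_j(t)|\le1$ for every good. So Lemma 15 applies to $J$, and (17) yields
$$F(t+1)\le F(t)+Te^{L-\gamma}+\varepsilon_t=F(t)+e^{-L}/T+\varepsilon_t.$$

Thus $F(T)\le2e^{-L}$. Prices always sum to 1, so (17) also gives $|\sum_j\bar X_j(T)|\le e^{-L}$. Taking $J=\{j\}$ and $J=[m]\setminus\{j\}$, we get
$$|\bar X_j(T)|\le\Gamma p_j^\star+3e^{-L}\le(\Gamma+3)p_j^\star.$$
By (16), $\|W(T)\|\le\Gamma+K+4$. Since $L\le\log T$, this proves (15). □

### 4.4 A Matching Lower Bound

In the hard market, one useful bid is tied to a product of many small bids, and so it stays negligible for a long time.

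*Proof of Theorem 3.* Put
$$x=\frac t{n^2},\qquad a=\frac{n\log x}{72t},\qquad c=\log\frac{1+4a}{1-4a}.$$
Then $at\ge3$, $a\le1/100$ and $12na=(\log x)/(6x)\le x^{-1/2}\le1$. Also $c\le8.1a$, so $c(2t+1)\le18at$.

Let $B_1=B_2=B_n=1/4$, and let every other budget be $1/(4(n-3))$. The nonzero utilities, before normalization, are
$$u_{ii}=B_i\ \ (i\le n),\qquad u_{i,i+1}=B_{i+1}\ \ (i<n),\qquad u_{1n}=e^cB_n.$$
The equilibrium prices are $p_1^\star=1/4-a$, $p_n^\star=1/4+a$, and $p_j^\star=B_j$ otherwise. To see this, let buyer 1 spend $a$ on good $n$ and the rest on good 1, and let each other buyer $i$ buy only good $i$. All these purchases are optimal. After normalization $u_{\min}\ge1/n$, so the stated bounds on the data hold.

Suppose that $\|p(s)-p^\star\|_1\le a/2$ for all $s\in[t,2t]$. For $i<n$, counting the money that leaves $\{1,\dots,i\}$ gives
$$b_{i,i+1}(s)+b_{1n}(s)=\sum_{j\le i}(B_j-p_j(s))\in[a/2,\,3a/2].\tag{18}$$
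Since $3a/2\le B_i/2$, we have $b_{ii}(s)\ge B_i/2$. Hence
$$\frac{b_{i,i+1}(s)}{b_{ii}(s)}\le\frac{3a}{B_i}\le12na\le x^{-1/2}.$$

We have $p_2(s)-p_1(s)\ge a/2$ and $p_1(s)\le1/4$, so $p_2(s)/p_1(s)\ge1+2a\ge e^a$. The ratio $b_{12}/b_{11}$ is at most $12a$ at time $t$, and it is multiplied by $p_1/p_2$ in each round. Therefore $b_{12}(2t)\le3ae^{-at}\le3ae^{-3}$.

From the standard start, $b_{ij}(s)\propto u_{ij}^{s+1}e^{-sy_j(s)}$ for each buyer. The price factors telescope along the path, which gives
$$b_{1n}(s)=b_{12}(s)\,e^{c(s+1)}\prod_{i=2}^{n-1}\frac{b_{i,i+1}(s)}{b_{ii}(s)}.$$
At $s=2t$, the factor multiplying $b_{12}$ is at most $x^{n/4}x^{-(n-2)/2}\le1$. So $b_{12}(2t)+b_{1n}(2t)\le6ae^{-3}<a/2$, contradicting (18). □

## 5 Conclusion and Future Work

Although the objective gap of PR is of order $1/t$ in the worst case, its prices converge almost quadratically faster than that gap suggests. Several questions remain.

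- Is $\operatorname{err}(t)=O(k(L+\log t)/t)$ in every market? We have not tried to optimize the powers of $L$.
- Our results cover linear utilities only. In the capping algorithm of [BDX11] for spending constraint utilities, the bids are no longer a function of the average prices, so (3) fails. Does the same rate hold for that algorithm?
- Lemmas 12 and 13 rely mainly on convexity and substitutability. They may extend to the gross substitutes dynamics of [CCT25].

## A Missing Proofs

*Proof of Lemma 10.* For $0<|\lambda|\le1/2$ let $M(t)=\sum_jp_j(t)e^{\lambda tV_j(t)}$. We claim that
$$M(t+1)\le e^{8L^2\lambda^2}M(t)\qquad\text{whenever }|\lambda|(t+1)\ge1.\tag{19}$$
Put $\tau=t+1$, $\mu=\lambda\tau$ and $q=e^{y(\tau)}$. Since $|\mu|\ge1$, the function $\Phi(a,c)=a^{1+\mu}c^{-\mu}$ is convex. It is also homogeneous of degree one, and hence subadditive.

Let $c_{ij}=q_jx_{ij}(t)$ and $c_i=\sum_jc_{ij}$. Note that $\sum_ic_{ij}=q_j$ and $\tau(\log p(t)-y(\tau))=tV(t)$. Therefore
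$$M(t)=\sum_{i,j}\Phi(b_{ij}(t),c_{ij})\ge\sum_i\Phi(B_i,c_i),\qquad M(\tau)=\sum_j\Phi(p_j(\tau),q_j)\le\sum_{i,j}\Phi(b_{ij}(\tau),c_{ij}).$$

Fix $i$. Let $\pi_j=b_{ij}(\tau)/B_i$, $\pi_j^0=b_{ij}(0)/B_i$ and $K(\theta)=\log\sum_j\pi_j(\pi_j/\pi_j^0)^\theta$. By (1), $\pi_j\propto c_{ij}u_{ij}/q_j$. By (3), $\pi_j/\pi_j^0\propto(u_{ij}/q_j)^\tau$. So $c_{ij}=c_i\pi_j(\pi_j/\pi_j^0)^{-1/\tau}e^{-K(-1/\tau)}$, and
$$\sum_j\Phi(b_{ij}(\tau),c_{ij})=\Phi(B_i,c_i)\exp\big(K(\lambda)+\mu K(-1/\tau)\big).$$

For $\theta\ge-1/2$, let $\nu$ be the distribution proportional to $\pi^0(\pi/\pi^0)^{1+\theta}$. Then
$$0\le K''(\theta)=\frac{\operatorname{Var}_\nu\log(\nu/\pi^0)}{(1+\theta)^2}\le4\sum_j\nu_j\log^2\frac{\nu_j}{\pi_j^0}\le4(L^2+1)\le8L^2.$$
Here a term with $\nu_j\ge\pi_j^0$ is at most $\nu_jL^2$, and any other term is at most $\pi_j^0$. Since $K(0)=0$ and the linear Taylor terms cancel,
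$$K(\lambda)+\mu K(-1/\tau)\le4L^2\big(\lambda^2+|\mu|/\tau^2\big)\le8L^2\lambda^2.$$
This proves (19).

Now consider a round $T$. If $T<4L$, the lemma follows from $\|V(T)\|\le L$. Otherwise take $\lambda=\pm(LT)^{-1/2}$ and $t_1=\lfloor1/|\lambda|\rfloor\le T$. Then $M(t_1)\le e^L$, and (19) gives $M(T)\le e^{9L}$. Since $p_j(T)\ge e^{-L}$, we get $\lambda TV_j(T)\le10L$ for both signs of $\lambda$. Hence $\|V(T)\|\le10L^{3/2}/\sqrt T$. □

*Proof of Lemma 14.* Let $h=\lfloor t^{1/5}\rfloor$ and consider the rounds $s\in[t-h,t]$. By the definition of $W$,
$$Z(s):=W(s+1)-W(s)=(s+1)\big(\log p(s+1)-\log p(s)\big).$$
Let $\ell_{ij}=\operatorname{lm}(b_{ij}(s),b_{ij}(s+1))$ and $w_j=\operatorname{lm}(p_j(s),p_j(s+1))$. By (1), (3) and the identity $W(s)=(s+1)(\log p(s)-y(s+1))$, there are numbers $g_i$ with
$$(s+1)\log\frac{b_{ij}(s+1)}{b_{ij}(s)}=\Lambda_{ij}(s+1)+g_i-W_j(s).$$
Multiplying by $\ell_{ij}$ and summing over $i$, or over $j$, gives
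$$Z_j(s)=\frac1{w_j}\sum_i\ell_{ij}\big(\Lambda_{ij}(s+1)+g_i-W_j(s)\big),\qquad g_i=\frac{\sum_l\ell_{il}\big(W_l(s)-\Lambda_{il}(s+1)\big)}{\sum_l\ell_{il}}.\tag{20}$$

We freeze the coefficients at time $t$. By Theorem 1,
$$b_{ij}(s+1)/b_{ij}(s)\le\tilde U_i(s)/U_i(s)=1+O^*(1/t).$$
Total spending is constant, so $\|b(s+1)-b(s)\|_1=O^*(1/t)$. Thus $\ell_{ij}=b_{ij}(t)+O^*(h/t)$ and $w_j=p_j(t)+O^*(h/t)$. Moreover,
$$|\ell_{ij}\log b_{ij}(s+1)-\ell_{ij}\log\ell_{ij}|\le|b_{ij}(s+1)-b_{ij}(s)|,$$
and $x\log x$ is Hölder continuous with exponent $1/2$ on $[0,1]$. Hence $\ell_{ij}\Lambda_{ij}(s+1)=b_{ij}(t)\Lambda_{ij}(t)+O^*(t^{-2/5})$. Since $W(s)=O^*(1)$, (20) becomes
$$Z(s)=(Q-I)W(s)+f+O^*(t^{-2/5}),\qquad Q_{jl}=\sum_i\frac{b_{ij}(t)b_{il}(t)}{B_i\,p_j(t)},$$
where $f$ does not depend on $s$.

Subtracting consecutive equations gives $Z(s+1)=QZ(s)+O^*(t^{-2/5})$. The matrix $Q$ is stochastic. So, with $z=Z(t-h)$,
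$$Z(t-h+r)=Q^rz+O^*(t^{-1/5})\qquad(0\le r\le h).$$
Summing over $r<h$ gives
$$\sum_{r<h}Q^rz=W(t)-W(t-h)+O^*(1)=O^*(1).$$

The matrix $Q$ is self-adjoint and positive semidefinite for the inner product weighted by $p(t)$. Its eigenvalues $\lambda$ therefore lie in $[0,1]$ and satisfy $h\lambda^h\le\sum_{r<h}\lambda^r$. The weighted norm is within a factor $e^{L/2}$ of the maximum norm, so $Q^hz=O^*(1/h)$. Hence $Z(t)=O^*(t^{-1/5})$. □
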